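# Limits of Trace-based Deductive Verification: Two Dichotomies for Countdown Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trace contracts specify the events that occur while a procedure runs. We ask when a sound, effective calculus can prove all valid contracts of one fixed program. We consider *countdown programs*, which are deterministic and merely decrement a parameter, and contracts without data, call identifiers or conjunction. If all calls and returns are observed, validity of such contracts is decidable exactly when the program runs in linear time. If the procedures form one mutually recursive group, then under every choice of events it is decidable exactly when the observed traces form a bounded language. In the other cases of both classes, no sound effective calculus is complete. The key step shows that a context-free grammar can recover the hidden recursive structure of an aperiodic uniformly recurrent morphic word. In particular, it is undecidable whether a context-free grammar generates all Thue–Morse words.

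## 1 Introduction

A contract lets one verify a procedure once and reuse the result at every call. Bubel, Gurov, Hähnle and Scaletta [4] extend contracts from pre- and postconditions to whole traces. Their logic has events, chop and least fixed points, and their main theorem is the soundness of a calculus for it. They close by asking how expressive the logic is and which events it needs for completeness. For a related logic, completeness has since been obtained relative to an oracle for entailment between trace formulas [10].

Some oracle is unavoidable in general, because programs can do arithmetic. But this is equally true of Hoare logic, and it says nothing about traces. To isolate their cost, we remove the usual sources of undecidability: (i) the program is fixed and deterministic, and all it does with data is to decrement a parameter and compare it with zero; (ii) contracts contain no data, no call identifiers and no conjunction.

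What remains is a context-free property of one fixed sequence of words. The classical undecidability proofs for grammars need a supply of words that spell out arbitrary computations. Here there is one trace per input, and it may be as regular as a Thue–Morse word.

We show that the self-similarity of recursion replaces this supply. A contract can compare two numbers across a point of the trace, and the recursion carries the second number to the next comparison. One might hope to prevent this by hiding the recursive calls from the contract. Within a recursive group this fails unless the remaining traces form a bounded language, because the contract can reconstruct a recursive structure from the events that are left.

Our main contributions are: (1) undecidability of context-free properties for every infinite set of factors of every aperiodic uniformly recurrent morphic word; (2) the exact boundary of decidability for countdown programs, both with all events and any call graph, and with any events and one recursive group; (3) PSPACE-hardness of checking a *single* input, for every undecidable case with one recursive group. The lower bounds carry over to every logic that contains our contracts. The decidability results concern these contracts only.

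Sect. 2 defines programs and observations, and Sect. 3 defines contracts. The results are in Sect. 4, with full proofs in the appendix. Sect. 5 discusses related work and Sect. 6 concludes.

## 2 Observed Traces of Recursive Procedures

We use the programming language of [4]. An *action* is a call of a procedure that returns immediately.

**Definition 1 (Countdown Program).** A *countdown procedure* has the form

```
m(k) { r; if (k == 0) { B }; if (k != 0) { S }; return 0 }
```

where `B` is a sequence of actions, and `S` is a sequence of actions and calls `r = m'(k-1)` of countdown procedures. A *countdown program* is a finite set of such procedures, all reachable from a designated one, $\mathrm{main}$. It forms *one recursive group* if its call graph has a non-empty path from every countdown procedure to every countdown procedure.

*Example 1.* Our running example has $\mathrm{main}=\mathtt a$ and forms one recursive group.

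```
a(k) { r; if (k == 0) { r = zero(0) };
          if (k != 0) { r = a(k-1); r = b(k-1) }; return 0 }
b(k) { r; if (k == 0) { r = one(0) };
          if (k != 0) { r = b(k-1); r = a(k-1) }; return 0 }
```

A trace is a finite sequence of states and events in which every event stands between two copies of a state. We use the abstract events $\mathsf{callEv}(m)$ and $\mathsf{retEv}(m)$ suggested in [4, Sect. 3.1], which record only the procedure name.

**Definition 2 (Event Choice, Observation).** An *event choice* $E$ maps each event to a letter of a finite alphabet $\Sigma$ or to the empty word $\varepsilon$. The *full* choice is the identity. The *observation* of a trace is the image of its event sequence. We write $W_n(m)$ for the observation of the call $m(n)$, and put $K(P,E)=\{W_n(\mathrm{main})\mid n\ge0\}$.

If the body of $m$ calls the countdown procedures $m_1,\dots,m_t$, then there are fixed words $e_i$ with
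$$W_{n+1}(m)=e_0\,W_n(m_1)\,e_1\cdots W_n(m_t)\,e_t. \tag{1}$$

*Example 2.* In Example 1, map $\mathsf{callEv}(\mathtt{zero})$ to $0$ and $\mathsf{callEv}(\mathtt{one})$ to $1$, and hide all other events. The observations are the Thue–Morse words $0,\ 01,\ 0110,\ 01101001,\dots$

A language is *bounded* if it is contained in $u_1^*\cdots u_t^*$ for some words $u_i$. An infinite word is *morphic* if it equals $h(\sigma^\omega(a))$ for morphisms $h,\sigma$, possibly erasing. It is *uniformly recurrent* if every factor recurs with bounded gaps, and *aperiodic* if it is not ultimately periodic. A morphism is *primitive* if some power maps each letter to a word containing all letters.

A *transducer* is a deterministic finite automaton that emits at most one letter per letter read. Preimages of context-free languages under transducers are effectively context-free. "Almost all" means all but finitely many.

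## 3 A Logic for Event Contracts

### 3.1 Syntax

*Event contracts* are the closed formulas of the grammar
$$\Phi::=[\varepsilon]\mid[a]\mid X\mid\Phi\vee\Phi\mid\Phi\mathbin{**}\Phi\mid\mu X.\Phi\qquad(a\in\Sigma).$$
They form a fragment of the logic of [4] with abstract events. The atom $[\varepsilon]$ is the recursive pattern used there to exclude events, applied to the observed ones. The atom $[a]$ is the disjunction of $[\varepsilon]\mathbin{**}ev\mathbin{**}[\varepsilon]$ over all events $ev$ with $E(ev)=a$.

### 3.2 Semantics

An atom $[w]$ denotes the traces with observation $w$. Disjunction is union, the chop $**$ joins two traces at a shared state, and $\mu$ is the least fixed point. Let $L(\Phi)\subseteq\Sigma^*$ be obtained by reading $[w]$ as $\{w\}$ and chop as concatenation.

**Lemma 1.** A trace satisfies $\Phi$ if and only if its observation is in $L(\Phi)$. The languages $L(\Phi)$ are exactly the context-free languages, with effective translations in both directions.

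*Proof.* A trace has a state between any two events. Hence taking preimages under observation turns concatenation into chop. It also preserves unions, and so least fixed points. Grammars are systems of fixed-point equations, which become nested $\mu$-formulas by eliminating one variable at a time. ∎

**Definition 3 (Validity).** $\mathrm{Valid}(P,E)$ is the set of event contracts $\Phi$ such that the judgment $\mathrm{main}(n):\Phi$ holds for all $n\ge0$. Equivalently, $K(P,E)\subseteq L(\Phi)$.

Each single input can be checked, so $\mathrm{Valid}(P,E)$ is in $\Pi^0_1$.

## 4 Limits of Deductive Verification

### 4.1 Gauges

Throughout, $M$ ranges over deterministic two-counter machines started with zero counters. Their halting problem is $\Sigma^0_1$-complete [17].

**Definition 4 (Hard Language).** A language $K$ is *hard* if from $M$ one can compute a context-free language $L_M$ such that $K\subseteq L_M$ when $M$ diverges, and $K\cap L_M$ is finite when $M$ halts.

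Subsets of hard languages are hard. For an infinite hard $K$, deciding $K\subseteq L$ for a given context-free $L$ is $\Pi^0_1$-hard.

**Lemma 2.**

(a) If a transducer is finite-to-one on $K$ and maps almost all of $K$ into a hard language, then $K$ is hard.

(b) Let $K\subseteq L_0\cup K_1\cup\dots\cup K_t$, where the $K_i\subseteq K$ are hard, $L_0$ is context-free, and $K\setminus L_0$ is infinite. Then deciding $K\subseteq L$ for a given context-free $L$ is $\Pi^0_1$-hard.

The next definition describes how a fixed word can carry a number from one place to another.

**Definition 5 (Gauge).** For context-free languages $H,C,U,T,D,Z$ put
$$\langle k_1,\dots,k_t;k\rangle=HC\,(U^{k_1}TD^{k_1}C)\cdots(U^{k_t}TD^{k_t}C)\,U^kZ.$$
These languages form a *gauge* for $K$ if, for some integer $c_0$:

- **(G1)** If a factor of a word of $K$ lies in $CU^iTD^jC$, then $i=j$.
- **(G2)** Each set $\langle k_1,\dots,k_t;k\rangle\cap K$ is finite.
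- **(G3)** For almost all $w\in K$ there is $h\ge1$ such that, whenever $1\le k_1<\dots<k_t\le h$, we have $w\in\langle k_1,\dots,k_t;k\rangle$ for some $k\le c_0h$.

By (G1), a grammar need not check that the exponents on the two sides of $T$ agree. It is therefore free to compare the exponents on the two sides of $C$, and can use this to perform a machine step.

**Lemma 3.** Every language with a gauge is hard.

### 4.2 Recovering the Recursive Structure

Let $x$ be an aperiodic uniformly recurrent morphic word. We use two published facts, cited by their arXiv numbering.

- **(F1)** The word $x$ has a non-empty prefix with the following property. Cut $x$ wherever this prefix starts, and name the finitely many distinct pieces, the *return words*, by the letters of an alphabet $A$. The resulting aperiodic word $d$ is a fixed point of a primitive morphism $\theta$. See [7, Thm. 2] and [6, Prop. 11 and the proof of Thm. 12].
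- **(F2)** For such $d$ and $\theta$ there are constants $R,c,\lambda>1$ with $\lambda^j/c\le|\theta^j(a)|\le c\lambda^j$ for all $a\in A$ and $j\ge0$, and such that consecutive occurrences in $d$ of a non-empty factor $y$ start at a distance between $|y|/R$ and $R|y|$. See [8] and [7, Lemma 17, Prop. 19, Thm. 21].

Let $F$ be the set of factors of $d$. Note that $\theta(F)\subseteq F$.

*Example 3.* The grammar $X\to XY\mid0$, $Y\to YX\mid1$ follows the call graph of Example 1. It generates all Thue–Morse words, but also their factor $011$, because sibling subtrees may have different heights. We repair this by cutting words at places where the context forces the heights to agree.

**Lemma 4 (Rigid Cut).** After replacing $\theta$ by a power, there are non-empty words $s^-,s^+$ with $s^-s^+\in F$ such that
$$\theta^i(s^-)\,\theta^j(s^+)\in F\quad\text{implies}\quad i=j.$$

We fix such a power. The property persists for all further powers.

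**Lemma 5 (Parsing).** For every non-empty $u\in F$ there is a context-free language $L_u$ with $L_u\cap F=\{\theta^j(u)\mid j\ge0\}$.

With these languages a grammar can climb the levels of $d$ one at a time and descend again. This yields a gauge.

**Theorem 1 (Morphic Words).** The set of factors of an aperiodic uniformly recurrent morphic word is hard. For every infinite set $K$ of its factors, it is undecidable whether a given context-free grammar generates all words of $K$. It is also undecidable whether it generates some word of $K$.

The theorem applies, for instance, to the Thue–Morse words and to the Fibonacci words.

### 4.3 Incompleteness

The traces of a recursive group need not be factors of a uniformly recurrent word, since nested calls can produce long periodic runs. A transducer removes this obstacle. Call a language *thin* if it is contained in a finite union of languages $vu^*v'$.

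**Proposition 1.** Let $P$ form one recursive group in which some body contains at least two countdown calls, and let $E$ be arbitrary. There is $p\ge1$ such that each set $K_r=\{W_{r+pk}(\mathrm{main})\mid k\ge0\}$, $0\le r<p$, satisfies one of the following:

(i) $K_r$ is thin.

(ii) A transducer maps $W_{r+pk}(\mathrm{main})$, for all large $k$, to a factor of length at least $2^{k-O(1)}$ of one aperiodic uniformly recurrent morphic word.

**Theorem 2 (Dichotomies).** Let $P$ be a countdown program.

(a) Let $P$ form one recursive group and let $E$ be any event choice. Then $\mathrm{Valid}(P,E)$ is decidable if $K(P,E)$ is bounded, and $\Pi^0_1$-complete otherwise.

(b) Let $E$ be the full event choice. Then $\mathrm{Valid}(P,E)$ is decidable if $\mathrm{main}(n)$ runs in time $O(n)$, and $\Pi^0_1$-complete otherwise.

Call a calculus *effective* if its theorems are recursively enumerable. This allows arbitrary auxiliary contracts and any decidable oracle, such as Presburger arithmetic.

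**Corollary 1.** In the undecidable cases of Theorem 2, no sound effective calculus proves all valid event contracts of $P$. Moreover, the least input violating an invalid contract has no computable bound in terms of the size of the contract.

*Proof.* Such a calculus would enumerate a $\Pi^0_1$-complete set, and such a bound would decide it. ∎

Checking concrete inputs is decidable, but it need not be cheap.

**Theorem 3 (Single Inputs).** Fix $P$ and $E$ in the undecidable case of Theorem 2(a). Given an event contract $\Phi$ and a number $n$ in unary, it is PSPACE-hard to decide $\mathrm{main}(n):\Phi$.

Thus the true judgments of this form do not all have polynomial-size, polynomial-time checkable proofs, unless $\mathrm{NP}=\mathrm{PSPACE}$.

*Example 4.* The Towers of Hanoi program forms one recursive group, with one procedure for each ordered pair of pegs. If only the six kinds of moves are observed, its traces are square-free [1], so their set is not bounded. Hence validity is undecidable, although no recursive call is visible. If all moves are mapped to the same letter, validity is decidable.

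## 5 Related Work

Gurov & Hähnle [10] prove completeness relative to trace entailment. Heidler & Hähnle [12] give an incomplete calculus for entailment and note that the problem is undecidable because formulas can express programs. Our results are consistent with relative completeness. They show that the oracle must be undecidable even for one fixed program whose arithmetic is trivial.

The closest classical result is due to Hopcroft [13], building on Ginsburg & Spanier [9]: inclusion of a fixed *context-free* language in a given one is decidable exactly when the fixed language is bounded. Theorem 2(a) establishes this criterion for languages outside its reach. The Thue–Morse words are cube-free, so by pumping they have no infinite context-free subset.

Uezato & Minamide [21] and Kobayashi [15] show that inclusion of an indexed language in a Dyck language is undecidable, but there the generating program is part of the input. Likewise, Lohrey's PSPACE-hardness of compressed context-free membership [16] takes the compressed word from the input, whereas Theorem 3 fixes the sequence of words and varies the contract. Salo [20] builds special subshifts with undecidable model checking. Theorem 1 holds for every word in a standard class.

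Regular properties of morphic words are decidable, as shown by Carton & Thomas [5]; see [3] for a recent extension. Visibly pushdown languages [2] obtain decidability by tying the stack to calls and returns, a restriction that chop does not obey. With conjunction, universality is undecidable already over one letter [14], so our positive results do not extend to conjunctive contracts.

Lemma 3 combines Minsky's prime-power encoding [17] with the valid-computation method of Hartmanis [11], which also underlies Theorem 3. Lemma 4 is related to Mossé's recognizability [18], but compares different levels. The case distinction in Proposition 1 follows Pansiot's treatment of non-growing letters [19].

## 6 Conclusion and Future Work

For two classes of countdown programs we determined exactly when event contracts admit a sound, complete and effective calculus. With all events, this is possible only in linear time. Within one recursive group, hiding events helps only if the remaining traces form a bounded language.

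We have not classified programs with several recursive groups and hidden events. Their bounded case already involves number theory. A program can emit $0^{u_n}1^{v_n}$, where $u_n-v_n$ is any given integer linear recurrence sequence, and a contract can require different exponents. A decision procedure uniform in the program would therefore decide the Skolem problem. We leave open whether the unbounded case is always undecidable.

## References

1. J.-P. Allouche, D. Astoorian, J. Randall, J. Shallit. Morphisms, squarefree strings, and the Tower of Hanoi puzzle. *Amer. Math. Monthly* 101, 1994.
2. R. Alur, P. Madhusudan. Visibly pushdown languages. *STOC*, 2004.
3. V. Berthé, T. Karimov, M. Vahanwala. Automata on S-adic words. *ICALP*, 2026.
4. R. Bubel, D. Gurov, R. Hähnle, M. Scaletta. Towards trace-based deductive verification (tech report). arXiv, 2022.
5. O. Carton, W. Thomas. The monadic theory of morphic infinite words and generalizations. *Inf. Comput.* 176, 2002.
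6. F. Durand. A characterization of substitutive sequences using return words. *Discrete Math.* 179, 1998. arXiv:0807.3322.
7. F. Durand. Decidability of uniform recurrence of morphic sequences. *Int. J. Found. Comput. Sci.* 24, 2013. arXiv:1204.5393.
8. F. Durand, B. Host, C. Skau. Substitutional dynamical systems, Bratteli diagrams and dimension groups. *Ergodic Theory Dynam. Systems* 19, 1999.
9. S. Ginsburg, E. Spanier. Bounded ALGOL-like languages. *Trans. AMS* 113, 1964.
10. D. Gurov, R. Hähnle. An expressive trace logic for recursive programs. arXiv:2411.13125.
11. J. Hartmanis. Context-free languages and Turing machine computations. *Proc. Symp. Appl. Math.* 19, 1967.
12. N. Heidler, R. Hähnle. A sequent calculus for trace formula implication. arXiv:2505.03693.
13. J. Hopcroft. On the equivalence and containment problems for context-free languages. *Math. Systems Theory* 3, 1969.
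14. A. Jeż, A. Okhotin. Conjunctive grammars over a unary alphabet: undecidability and unbounded growth. *Theory Comput. Syst.* 46, 2010.
15. N. Kobayashi. Inclusion between the frontier language of a non-deterministic recursive program scheme and the Dyck language is undecidable. *Theor. Comput. Sci.* 777, 2019.
16. M. Lohrey. Leaf languages and string compression. *Inf. Comput.* 209, 2011.
17. M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.
18. B. Mossé. Puissances de mots et reconnaissabilité des points fixes d'une substitution. *Theor. Comput. Sci.* 99, 1992.
19. J.-J. Pansiot. Complexité des facteurs des mots infinis engendrés par morphismes itérés. *ICALP*, 1984.
20. V. Salo. Decidability and universality of quasiminimal subshifts. *J. Comput. Syst. Sci.* 89, 2017.
21. Y. Uezato, Y. Minamide. Monoid-based approach to the inclusion problem on superdeterministic pushdown automata. *DLT*, 2016.

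## A Proofs

### A.1 Gauges

**Proof of Lemma 2.** For (a), take the preimage of $L_M$ and add the finitely many exceptional words.

For (b), consider the context-free languages $L\supseteq L_0$ with $K\setminus L$ infinite. Fix one for which $I(L)=\{i\mid K_i\setminus L\text{ is infinite}\}$ has least size, and write $I=I(L)$. By adding finitely many words we may assume $K_i\subseteq L$ for $i\notin I$.

Let $L_{i,M}$ witness the hardness of $K_i$, and put $L'_M=L\cup\bigcup_{i\in I}L_{i,M}$. If $M$ diverges, then $K\subseteq L'_M$.

If $M$ halts, add the languages $L_{i,M}$ to $L$ one at a time. Adding $L_{i,M}$ leaves infinitely many words of $K_i$ uncovered. By minimality, the index set is then still $I$, so the argument applies to the next addition too. Hence $K\not\subseteq L'_M$. ∎

**Proof of Lemma 3.** Encode counter values $a,b$ after $t$ steps by $v_t=2^a3^b5^t$. Then $v_0=1$. A step multiplies $v$ by $5$, $10$, $15$, $5/2$ or $5/3$. The multiplier and the next state depend only on the current state and on $v\bmod6$. In particular, $v_t<v_{t+1}\le15v_t$.

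For states $q,q'$ put
$$S_{qq'}=\bigcup_{(q,v)\to(q',v')}D^vCU^{v'},\qquad S_{\rm end}=\bigcup_{k\le15c_0v}D^vCU^k.$$
These arise from linear context-free languages over three letters by substituting $D,C,U$, so they are effectively context-free. So is the union $L_M$ of
$$HCUT\,(S_{q_0q_1}T)\cdots(S_{q_{t-1}q_t}T)\,S_{\rm end}\,Z \tag{2}$$
over all state sequences, $t\ge0$, that begin in the initial state $q_0$.

Let $w\in K\cap L_M$. By (G1), the exponents on the two sides of each displayed $T$ agree. Hence $w\in\langle v_0,\dots,v_t;k\rangle$, where $v_0,\dots,v_t$ encode an initial part of the run of $M$ and $k\le15c_0v_t$. If $M$ halts, there are finitely many such tuples, and (G2) makes $K\cap L_M$ finite.

Let $M$ diverge and let $w,h$ be as in (G3). Choose $t$ maximal with $v_t\le h$. Then $w\in\langle v_0,\dots,v_t;k\rangle$ for some $k\le c_0h\le15c_0v_t$, so $w\in L_M$. Finally, add to $L_M$ the finitely many exceptions to (G3), which do not depend on $M$. ∎

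### A.2 Rigid Cuts and Parsing

Write $d[i,i')$ for the factor of $d$ between positions $i$ and $i'$.

**Lemma 6.** There are constants $B,\delta>0$ with the following property. Let $\kappa\ge1$ and $|y|\ge\kappa$. Among any $\lfloor\delta\kappa\rfloor$ consecutive positions $i\ge\kappa$, at most $B$ satisfy
$$\theta^j\bigl(d[i-\kappa,i)\,y\bigr)\in F\quad\text{for some }j\ge0.$$
The same holds for the condition $\theta^j\bigl(y\,d[i,i+\kappa)\bigr)\in F$.

*Proof.* Put $B=2R(R+1)+1$ and $\delta=1/(c^2R)$. By (F2), some factor of length at most $2(R+1)\ell$ contains all factors of length $2\ell$. It contains at most $B$ occurrences of any word $v$ of length $\ell$. Hence there are at most $B$ words $v'$ of length $\ell$ with $v'v\in F$.

Fix $j$ and put $\ell=\lceil\kappa\lambda^j/c\rceil$. Both $\theta^j(y)$ and $\theta^j(d[i-\kappa,i))$ have length at least $\ell$. If $i$ satisfies the condition for this $j$, then the last $\ell$ letters of $\theta^j(d[i-\kappa,i))$ form one of at most $B$ words.

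This word occurs in $d=\theta^j(d)$, ending at position $|\theta^j(d[0,i))|$. If $i<i'$ give the same word, then (F2) yields $(i'-i)c\lambda^j\ge\ell/R$, and so $i'-i\ge\delta\kappa$. This proves the bound for each fixed $j$.

Since $\theta(F)\subseteq F$, the set of positions satisfying the condition increases with $j$. So the union over all $j$ obeys the same bound. The second statement is symmetric. ∎

**Proof of Lemma 4.** Choose $\kappa$ with $\lfloor\delta\kappa\rfloor>2B|A|$, and then $m\ge1$ with $|\theta^m(a)|\ge\kappa$ for all $a\in A$. Apply both parts of Lemma 6 to every $y=\theta^m(a)$. Some position $i$ satisfies none of the conditions. For $s^-=d[i-\kappa,i)$ and $s^+=d[i,i+\kappa)$ we obtain
$$\theta^j(s^-)\,\theta^{j+m}(a)\notin F,\qquad\theta^{j+m}(a)\,\theta^j(s^+)\notin F$$
for all $j$ and $a$.

Put $\vartheta=\theta^m$. If $j'>j$, then $\vartheta^{j'}(s^+)$ begins with $\vartheta^{j+1}(a)$ for some letter $a$. Hence $\vartheta^j(s^-)\vartheta^{j'}(s^+)\notin F$. The case $j'<j$ is symmetric. ∎

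**Proof of Lemma 5.** Let $s=s^-s^+$. Choose $N\ge|u|$ so that every factor of $d$ of length $N-|s|$ contains $s$.

Every non-empty $v\in F$ splits as $v_1\cdots v_t$, where $1\le|v_i|\le N$ and, for $i<t$, the word $v_i$ ends with $s^-$ and $v_{i+1}$ begins with $s^+$. Indeed, while the remainder is longer than $N$, find $s$ among its letters $|s|+1,\dots,N$ and cut between $s^-$ and $s^+$.

Take a nonterminal $X_v$ for each $v\in F$ with $1\le|v|\le N$. Split $\theta(v)=v_1\cdots v_t$ as above and add the rules
$$X_v\to v\mid X_{v_1}\cdots X_{v_t}.$$
By induction on $j$, the nonterminal $X_v$ derives $\theta^j(v)$.

Conversely, suppose that $X_v$ derives $w\in F$. If the first rule is used, then $w=v$. Otherwise $w=w_1\cdots w_t$, where $X_{v_i}$ derives $w_i\in F$. By induction on derivations, $w_i=\theta^{j_i}(v_i)$. Thus $w$ contains $\theta^{j_i}(s^-)\theta^{j_{i+1}}(s^+)$ for each $i<t$. By Lemma 4 all $j_i$ equal one number $j$, and $w=\theta^{j+1}(v)$. Let $L_u$ be the language of $X_u$. ∎

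### A.3 Proof of Theorem 1

We construct a gauge for $F$.

*Marks.* The *$j$-point of index $i$* is the position $|\theta^j(d[0,i))|$ of $d$. The *$j$-distance* of two $j$-points is the difference of their indices. A $j$-point is a *$j$-mark* if its index is preceded in $d$ by $s^-$ and followed by $s^+$.

Every $(j+1)$-mark is also a $j$-point, and its index as a $j$-point is preceded by $\theta(s^-)$ and followed by $\theta(s^+)$. By uniform recurrence there is $g$, independent of $j$, such that any $g$ consecutive $j$-points include a $j$-mark and a $(j+1)$-mark.

*The languages.* Put $n_0=|\theta(s^-s^+)|$, $e=\max_a|\theta(a)|$ and $N=2(n_0+g)+en_0$. Let $F(\alpha,\beta)$ be the set of words in $F$ of length at most $N$ with prefix $\alpha$ and suffix $\beta$. Let $L(\alpha,\beta)$ be the union of the $L_u$ with $u\in F(\alpha,\beta)$. Define
$$U=L(s^+,\theta(s^-)),\qquad T=L(s^+,s^-),\qquad D=L(\theta(s^+),s^-),$$
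$$C=F(s^+,s^-),\qquad H=A^{\le N},\qquad Z=TD^*CH.$$

*(G1) and (G2).* By Lemma 5, a word of $F$ lying in $U$, $T$, $D$ or $C$ has the form $\theta^j(u)$ with $|u|\le N$. It begins with $\theta^a(s^+)$ and ends with $\theta^b(s^-)$, where $(a,b)$ is $(j,j+1)$, $(j,j)$, $(j+1,j)$ or $(0,0)$, respectively.

By Lemma 4, these exponents agree across the boundary of adjacent pieces. In a word of $F\cap CU^iTD^jC$ they therefore rise from $0$ to $i$ and fall to $i-j$, which must be $0$. This proves (G1). It also bounds the length of the word in terms of $i$, which gives (G2).

*(G3).* Consider two $j$-points at a $j$-distance between $n_0$ and $N$. The factor between them is

- in $U$, if it leads from a $j$-mark to a $(j+1)$-mark;
- in $D$, if it leads from a $(j+1)$-mark to a $j$-mark;
- in $T$, if both are $j$-marks, and then also in $C$ if $j=0$.

The nearest suitable mark at $j$-distance at least $n_0$ has $j$-distance at most $n_0+g$. This has two consequences.

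(a) From any $0$-mark, for any $k$, a word of $U^kTD^kC$ of length at most $c_1\lambda^k$ leads to another $0$-mark, where $c_1$ is a constant. Just move right through marks of levels $1,\dots,k,k,\dots,0,0$ and sum the geometric series.

(b) The factor $v$ between two $0$-marks at distance at least $n_0$ lies in $U^kTD^k$ for some $k$ with $\lambda^k\le c|v|$. To see this, consider two $j$-marks at $j$-distance at least $n_0$. If that distance is at most $N$, the factor between them is in $T$. Otherwise move inward from both ends to $(j+1)$-marks, removing one word of $U$ and one of $D$. The new marks have $j$-distance at least $en_0$, hence $(j+1)$-distance at least $n_0$. Repeat. The final piece in $T$ has length at least $\lambda^k/c$.

Now take an occurrence of a long word $w\in F$. It has a prefix in $HC$ that ends at a $0$-mark, and a suffix in $CH$ that starts at one. Let $h$ be maximal with $\sum_{k\le h}c_1\lambda^k\le|w|/2$. Given $k_1<\dots<k_t\le h$, apply (a) for $k_1,\dots,k_t$ in turn, and (b) to what remains before the suffix. This gives $w\in\langle k_1,\dots,k_t;k\rangle$ with $k\le h+O(1)$, proving (G3).

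*Conclusion.* By Lemma 3, $F$ is hard. A transducer $f$ can list the return words between consecutive occurrences of the prefix from (F1). It maps each factor $w$ of $x$ into $F$, with $|f(w)|=\Omega(|w|)$ for long $w$. By Lemma 2(a), the factors of $x$ form a hard language.

For the last statement, replace $S_{\rm end}Z$ by $A^*$ in (2) and require $q_t$ to be a halting state. If $M$ diverges, the resulting language misses $F$, by (G1). If $M$ halts, it contains all long words of $F$, because $h\to\infty$ as $|w|\to\infty$. Its preimage under $f$ therefore meets $K$ exactly when $M$ halts. ∎

### A.4 Proof of Proposition 1

*Normalization.* The matrix that counts calls is irreducible and has spectral radius greater than $1$. Let $p_0$ be its period. Its $p_0$-th power is primitive on the cyclic class of $\mathrm{main}$, to which we restrict attention.

Fix $r$ and put $V_k(m)=W_{r+pk}(m)$. Unfolding (1) $p$ times gives
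$$V_{k+1}(m)=e_0V_k(m_1)e_1\cdots V_k(m_t)e_t.$$
Write $\mathrm{fst}\,m=m_1$, $\mathrm{lst}\,m=m_t$, $\mathrm{pre}(m)=e_0$ and $\mathrm{post}(m)=e_t$. Choose $p$ to be a large multiple of $p_0$ and of the factorial of the number of procedures. Then $\mathrm{fst}$ and $\mathrm{lst}$ are idempotent, and every procedure of the class occurs among $m_2,\dots,m_{t-1}$.

Call the words $\mathrm{pre}(\mathrm{fst}\,m)$ and $\mathrm{post}(\mathrm{lst}\,m)$ *spine words*. For $k\ge1$ we can write
$$V_k(m)=\mathrm{pre}(m)\,\mathrm{pre}(\mathrm{fst}\,m)^{k-1}\;Y_k(m)\;\mathrm{post}(\mathrm{lst}\,m)^{k-1}\,\mathrm{post}(m), \tag{3}$$
where
$$Y_{k+1}(m)=Y_k(m_1)\,J_1(k)\cdots J_{t-1}(k)\,Y_k(m_t),\qquad J_i(k)=\rho_i^{k-1}e_i'\pi_i^{k-1}. \tag{4}$$
Here $\rho_i=\mathrm{post}(\mathrm{lst}\,m_i)$, $\pi_i=\mathrm{pre}(\mathrm{fst}\,m_{i+1})$ and $e_i'=\mathrm{post}(m_i)\,e_i\,\mathrm{pre}(m_{i+1})$. The word $Y_{k+1}(m)$ contains every $V_j(m')$ with $j\le k$.

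*Claim.* Suppose that words $Y_k(m)$ satisfy a recurrence of the shape (4) with joints $J_i$ independent of $k$. Then they are all empty, or they are all factors of one uniformly recurrent morphic word and have length at least $2^{k-O(1)}$.

Assume that one of them is non-empty. The length bound is then immediate. Pick $m$ with $\mathrm{fst}\,m=m$. The words $Y_k(m)$ converge to an infinite word $x$. It is morphic: iterate the morphism that replaces each procedure by $m_1J_1\cdots J_{t-1}m_t$ and fixes the other letters, then replace each $m'$ by $Y_1(m')$. Every factor of $x$ lies in some $Y_k(m)$, hence in every $Y_{k+1}(m')$. Since $x$ is a product of words $Y_{k+1}(m')$ separated by single joints, the factor recurs with bounded gaps. This proves the claim.

*Case 1: all spine words are empty.* The claim applies to (4). If the $Y_k(m)$ are empty or $x$ is periodic, then $K_r$ is thin by (3). Otherwise (ii) holds, using the transducer that deletes the first $|\mathrm{pre}(\mathrm{main})|$ and the last $|\mathrm{post}(\mathrm{main})|$ letters.

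*Case 2: some spine word is non-empty.* If all $V_k(m)$ are factors of $\pi^\omega$ for one non-empty spine word $\pi$, then $K_r$ is thin. Otherwise, for large $k_0$, the word $z=Y_{k_0}(\mathrm{main})$ is a factor of no such $\pi^\omega$. It occurs in every $Y_k(m)$ with $k>k_0$.

Let $\gamma(w)$ be the list of distances between consecutive starting positions of $z$ in $w$. It satisfies $\gamma(vzv')=\gamma(vz)\gamma(zv')$.

For $k>k_0+1$, the word $Y_k(m)$ begins with $Y_{k_0+1}(\mathrm{fst}\,m)$ and ends with $Y_{k_0+1}(\mathrm{lst}\,m)$. Hence the shortest suffix $\alpha_i$ of $Y_k(m_i)$ containing $z$ does not depend on $k$. Neither does the shortest prefix $\beta_i$ of $Y_k(m_{i+1})$ containing $z$. From (4) we get
$$\gamma(Y_{k+1}(m))=\gamma(Y_k(m_1))\,G_1(k)\cdots G_{t-1}(k)\,\gamma(Y_k(m_t)), \tag{5}$$
where $G_i(k)=\gamma(\alpha_i\rho_i^{k-1}e_i'\pi_i^{k-1}\beta_i)$.

No occurrence of $z$ lies inside $\rho_i^{k-1}$ or $\pi_i^{k-1}$. So all occurrences in this word lie within bounded distance of $\alpha_i$, $e_i'$ or $\beta_i$, whose neighborhoods are independent of $k$ for large $k$. Therefore $G_i(k)$ eventually has a fixed number of entries, each of the form $a+bk$ with constants $a$ and $b\ge0$. If $\rho_i\pi_i\ne\varepsilon$, some entry has $b>0$.

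Choose an integer $q$ larger than all these $b$, and let $\bar\gamma$ be $\gamma$ with entries reduced modulo $q$. A transducer computes $\bar\gamma$. Modulo $q$, the joints in (5) have period $q$ in $k$ from some $k_1$ on. Unfolding (5) $q$ times, we can apply the claim to the words $\bar\gamma(Y_{k_1+qj}(m))$, which are eventually non-empty. Hence all $\bar\gamma(Y_k(m))$ with $k\ge k_1$ are factors of one uniformly recurrent morphic word $x$. By (5), their length is at least $2^{k-O(1)}$.

To show that $x$ is aperiodic, pick a joint with $\rho_i\pi_i\ne\varepsilon$. One exists because every procedure occurs at an inner position. Write $G_i(k)=G\,(a+bk)\cdots$, where $G$ is independent of $k$ and $0<b<q$. For fixed $j$ and all large $k$, the word $Y_k(m_i)$ ends with $Y_j(\mathrm{lst}\,m_i)$. So $x$ contains, modulo $q$,
$$\gamma(Y_j(\mathrm{lst}\,m_i))\;G\;(a+bk).$$
Comparing $k$ with $k+1$ shows that arbitrarily long factors of $x$ have two different right extensions. Thus $x$ is not periodic, and by uniform recurrence it is aperiodic.

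Finally, by (3) and the choice of $z$, only boundedly many occurrences of $z$ in $V_k(\mathrm{main})$ are not inside $Y_k(\mathrm{main})$. Applying $\bar\gamma$ and deleting a fixed number of letters at both ends therefore gives (ii). ∎

### A.5 Proof of Theorem 2

Call a countdown procedure *deep* if a cycle of the call graph is reachable from it.

*The linear case.* Suppose that every procedure on a cycle contains exactly one call of a deep procedure. If $m$ is not deep, $W_n(m)$ is eventually constant. If $m$ lies on a cycle of length $p$, then eventually $W_{n+p}(m)=uW_n(m)v$ for fixed $u,v$. The remaining procedures are handled by induction along the call graph, using (1). Hence the running time is $O(n)$, and for every $E$ the language $K(P,E)$ is a finite union of sets
$$\{v_0u_1^kv_1\cdots u_t^kv_t\mid k\ge0\}.$$
It is therefore bounded. For context-free $L$, the set of $(k_1,\dots,k_t)$ with $v_0u_1^{k_1}v_1\cdots u_t^{k_t}v_t\in L$ is effectively semilinear, by Parikh's theorem. So validity reduces to Presburger arithmetic.

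*Part (a).* If every body has exactly one countdown call, we are in the linear case. Otherwise apply Proposition 1. Write $K=K(P,E)$, and let $L_0$ be a finite union of languages $vu^*v'$ containing the thin sets $K_r$.

Suppose that all $K_r$ are thin. Then $K\subseteq L_0$ is bounded. By Parikh's theorem, $L(\Phi)\cap L_0$ is effectively regular. Take a morphism into a finite monoid that recognizes it. By (1), the images of the words $W_{n+1}(m)$ are a function of the images of the words $W_n(m)$. So we can list all images that occur and decide validity.

Suppose instead that some $K_r$ satisfies (ii). Then $K$ is not bounded. Indeed, transducers preserve boundedness, because their output on $u^\omega$ is finite or ultimately periodic from every state. An infinite bounded language has arbitrarily high powers of a fixed non-empty word among its factors, whereas an aperiodic uniformly recurrent word does not. In particular, $K\setminus L_0$ is infinite. Every $K_r$ satisfying (ii) is hard, by Theorem 1 and Lemma 2(a). Now Lemma 2(b) applies.

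*Part (b).* Outside the linear case, some procedure $m$ contains a call that starts a cycle, say of length $p$, and a second call of a deep procedure. The second call is executed with arguments that fill an arithmetic progression up to $n-O(1)$, so the running time is $\Omega(n^2)$. We may assume that the second call comes later in the body, since hardness is invariant under reversing words and exchanging calls with returns.

Let $\mathit{Call}$ and $\mathit{Ret}$ be the sets of call and return events, and let $\Delta$ be the language of well-nested words over them. Define
$$H=\Sigma^*,\qquad C=\{W_0(m')\mid m'\text{ deep}\},\qquad U=(\Delta\,\mathit{Ret})^p,\qquad D=(\mathit{Call}\,\Delta)^p,$$
$$T=\bigcup_{r<p}(\Delta\,\mathit{Ret})^r\,\Delta\,(\mathit{Call}\,\Delta)^r,\qquad Z=\bigcup_{r<p}(\Delta\,\mathit{Ret})^r.$$

A deep procedure makes a countdown call whenever its argument is positive. So an occurrence of a word of $C$ in $W_n(\mathrm{main})$ is a complete call with argument $0$. We call it a *leaf*. At a leaf, exactly $n$ other calls are pending. Calls and returns therefore balance between two leaves, which gives (G1). A suffix in $CU^kZ$ forces $n<p(k+1)$, which gives (G2).

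For (G3), follow a fixed path from $\mathrm{main}(n)$ to $m$, and then the cycle until a leaf $y_0$ is reached. For large $n$, this branch contains calls of $m$ with arguments $pk+r+1$ for all $0\le k\le h$, where $r<p$ and $h=n/p-O(1)$.

Given $k_1<\dots<k_t\le h$, choose a leaf $y_i$ at or below the second call made by $m(pk_i+r+1)$ on this branch. Then $y_{i-1}$ precedes $y_i$, and their least common ancestor is that call of $m$. The word between them lies in
$$(\Delta\,\mathit{Ret})^{pk_i+r}\,\Delta\,(\mathit{Call}\,\Delta)^{pk_i+r}\subseteq U^{k_i}TD^{k_i}.$$
The word after $y_t$ lies in $U^{\lfloor n/p\rfloor}Z$. Thus the infinite language $K(P,E)$ has a gauge, and Lemma 3 applies. ∎

### A.6 Proof of Theorem 3

By Proposition 1(ii) and (F1), there are $p$, $r$ and a transducer $f$ that maps $W_{r+pk}(\mathrm{main})$, for large $k$, to a word of length at least $2^{k-O(1)}$ in a language $F$ as in Sect. 4.2. We first show that words of $F$ can carry bit strings as well as numbers.

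*Carrying bits.* Pick $u=s^+u's^-$ with $u'\ne\varepsilon$ and $s^-us^+\in F$. Call a position of $d$ a *site* if $u$ starts there, preceded by $s^-$ and followed by $s^+$. Sites occur with bounded gaps.

Take $\kappa$ large and fix a site beyond position $\kappa$. Let $\alpha_0$ and $\beta_0$ be the $\kappa$ letters before and after its occurrence of $u$. Apply Lemma 6 with $y=u\beta_0$, and its second part with $y=\alpha_0u$. A window of $\lfloor\delta\kappa\rfloor$ positions contains more than $2B$ sites. So some site has contexts $\alpha_1,\beta_1$ with
$$\theta^j(\alpha_1u\beta_0)\notin F\quad\text{and}\quad\theta^j(\alpha_0u\beta_1)\notin F\qquad\text{for all }j. \tag{6}$$

Replace $\theta$ by a power for which $\theta(u')$ contains $\alpha_0u\beta_0$ and $\alpha_1u\beta_1$. Then $\theta(u)=x_buy_b$ for $b=0,1$, where $x_b$ ends with $\alpha_b$ and $y_b$ begins with $\beta_b$. Apply Lemma 5 to this power. For a bit string $\mathbf b=b_1\cdots b_\ell$ put
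$$X(\mathbf b)=L_{x_{b_\ell}}\cdots L_{x_{b_1}},\qquad Y(\mathbf b)=L_{y_{b_1}}\cdots L_{y_{b_\ell}}.$$
Then $\theta^\ell(u)\in X(\mathbf b)\,u\,Y(\mathbf b)$.

Conversely, if $X(\mathbf b)\,u\,Y(\mathbf b')$ meets $F$, then one of $\mathbf b,\mathbf b'$ is a prefix of the other. To prove this, work outward from $u$. If the middle part is $\theta^j(u)$, Lemmas 4 and 5 force the next two pieces to be $\theta^j(x_b)$ and $\theta^j(y_{b'})$. By (6) we have $b=b'$, so the new middle part is $\theta^{j+1}(u)$.

*The reduction.* Fix a deterministic linear bounded automaton with a PSPACE-complete language. Encode its configurations by a binary block code with an end marker, so that no encoding is a proper prefix of another. The languages
$$S=\bigcup_{\mathbf b\vdash\mathbf b'}Y(\mathbf b)\,A^*X(\mathbf b'),\qquad S_{\rm acc}=\bigcup_{\mathbf b\text{ accepting}}Y(\mathbf b)$$
are context-free, because a step changes a configuration locally and $X$ lists its bits in reverse order. For an initial configuration $\mathbf b_0$ of length $\ell$, let
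$$L=A^*\,X(\mathbf b_0)\,u\,(Su)^*\,S_{\rm acc}\,A^*.$$

If $L$ meets $F$, the encodings on the two sides of each displayed $u$ agree, so the automaton accepts. If it accepts, its run has at most $2^\ell$ configurations. Then $L$ contains every word with $2^\ell$ disjoint occurrences of $\theta^\ell(u)$. By (F2), this includes all words of $F$ beyond some length $2^{O(\ell)}$. Hence, for a suitable $k$ linear in $\ell$, the automaton accepts exactly when $W_{r+pk}(\mathrm{main})\in f^{-1}(L)$.

It remains to write $f^{-1}(L)$ as a contract of polynomial size. The language $L$ is a product of $\ell+2$ languages from a fixed finite list. Let $f$ have $Q$ states. Between two given states, the preimage of a product is the union, over the $Q$ intermediate states, of the products of the preimages of its halves. Repeated halving yields a contract of size $O((2Q)^{\lceil\log_2(\ell+2)\rceil})$, which is polynomial in $\ell$ and can be constructed in polynomial time. ∎
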